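# PRICE-DIRECTIVE DECOMPOSITION: CONDITIONS FOR CONVERGENCE TO A SINGLE SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that decompose a convex program by pricing its coupling constraints recover points that approach the solution set, but need not approach any one solution. We determine what can be made to converge, for problems with bounded block domains and a dual solution.

The resources allocated to each block can always be made to converge, by perturbing the common price vector. A randomized subgradient method does this with plain averaging. A deterministic method does it while meeting the bundle stopping test, for small tolerances $\epsilon$, in $O(m\log(1/\epsilon))$ price rounds, where $m$ is the number of coupling constraints. Both methods observe only totals over the blocks.

Conversely, when the coupling matrices are nonzero, no linear function of the variables that is not determined by the allocations can be made to converge on all such problems by a method that approaches the solution set. This remains true with randomization and with individual, smooth nonlinear prices. Hence a method that always converges to a single solution exists if and only if every coupling matrix is injective.

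**Keywords:** Decomposition, primal recovery, bundle method, ergodic convergence, extreme points.

**AMS(MOS) Subject classification:** 90C25, 90C06.

## 1. Introduction.

Price-directive decomposition is a way of solving the convex program

$$\text{minimize } f(x):=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad Ax:=\sum_{i=1}^n A_ix_i=a, \tag{1.1}$$

in which each $f_i$ is closed, proper and convex on $\mathbb R^{n_i}$, and $a\in\mathbb R^m$. Write $d(x):=a-Ax$. A coordinator announces a price $p$, and the blocks independently compute a *response*: a point of the set $X(p)=\prod_iX_i(p)$ of minimizers in

$$g(p):=\min_x\{f(x)+\langle p,d(x)\rangle\}.$$

From the responses $x^j$ to several prices $p_j$ one forms

$$\hat x=\sum_j\lambda_jx^j,\qquad \lambda_j\ge0,\quad\sum_j\lambda_j=1. \tag{1.2}$$

We speak of an *aggregate price method* if the prices and weights are chosen using only the values $g(p_j)$ and the vectors $d(x^j)$. Bundle-based decomposition (BBD) is such a method. It stops when it has a price $\hat p$ and weights with

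$$\|d(\hat x)\|\le\delta,\qquad \sum_j\lambda_jf(x^j)+\langle\hat p,d(\hat x)\rangle-g(\hat p)\le\epsilon. \tag{1.3}$$

Robinson [16] proved, under a Slater condition and a compact-level-set condition, that the distance from $\hat x$ to the solution set tends to zero with $\delta$ and $\epsilon$. The solution to which $\hat x$ is close may change whenever the tolerances are tightened. Later results on primal recovery for general convex programs have the same character. They concern cluster points or distance to the solution set [7, 9, 11, 19], or they bound cost and infeasibility [5, 13]. Convergence to one point is available if a proximal term in $x_i$ is added to the subproblems [18], but the blocks are then no longer responding to prices alone.

We ask how much convergence prices can deliver. Except where stated otherwise, we assume:

**(H1)** Each set $\operatorname{dom}f_i$ is bounded.

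**(H2)** The function $g$ has a maximizer $\bar p$.

Condition (H1) is stronger than Robinson's compactness condition, and ensures that every price has a response. In its presence, (H2) is weaker than his Slater condition.

The answer is that the *allocations* $A_i\hat x_i$ can always be made to converge, and that in general no other linear function of $\hat x$ can. No smoothness, strict convexity, or algebraic structure is needed. In particular, $\hat x$ itself can be made to converge when every $A_i$ is injective. That condition is far from implying uniqueness of the solution. It holds for network flows with one block per arc, and for multicommodity flows with one block per commodity.

Several of our tools are familiar. Smoothing by random perturbation is a standard device [6], and it is known to act as a regularization [1]. Selection of a solution by a vanishing perturbation is studied in [2], and the role of extreme points in passing from weak to strong convergence in [20]. Recovery of weights from a cutting-plane run is treated in [14]. Counterexamples to the convergence of particular algorithms appear in [3, 4]; the obstruction found here applies to all methods having a given kind of access to the blocks.

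In Section 2 we identify a distinguished optimal allocation and give a criterion for convergence to it. In Section 3 we verify the criterion for two aggregate price methods. In Section 4 we construct problems on which convergence fails. These show also that BBD itself can fail with injective $A_i$, and that (H2) cannot be omitted. Section 5 combines the results into a necessary and sufficient condition.

## 2. Perturbed prices and a distinguished allocation.

Let $C:=\operatorname{cl}\operatorname{dom}f$, and choose $L\ge1$ with $\|d(x)\|\le L$ on $C$. The function $g$ is concave and $L$-Lipschitz, and its superdifferential at $p$ is $a-AX(p)$ [17, Ths. 23.5, 23.9]. Put $\bar g:=g(\bar p)$ and

$$\Delta(x):=f(x)+\langle\bar p,d(x)\rangle-\bar g. \tag{2.1}$$

This function is nonnegative, convex and lower semicontinuous, and it vanishes exactly on $X(\bar p)$. Define the compact convex sets

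$$K_i:=A_iX_i(\bar p),\qquad K:=K_1+\dots+K_n.$$

By (H2) we have $a\in K$. Thus (1.1) has optimal value $\bar g$, and its solutions are the feasible points of $X(\bar p)$.

At the price $\bar p$, block $i$ is indifferent among the allocations in $K_i$, and there may be many ways of dividing $a$ among the blocks. An extreme point $u$ of $K$, however, can be divided in only one way. Indeed, if $u=\sum u_i=\sum u_i'$ with $u_i,u_i'\in K_i$, then both points $u\pm(u_i-u_i')$ belong to $K$, so $u_i=u_i'$. By compactness, the parts $u_i$ depend continuously on the extreme point $u$.

We therefore look for a stable representation of $a$ as an average of extreme points. Let $B$ be the unit ball of $\mathbb R^m$, and $\nu$ the uniform distribution on $B$.

**PROPOSITION 2.1.** *There is a Borel map $U$ from $B$ to the extreme points of $K$, with $\int U\,d\nu=a$, having the following property. If $\rho$ is a probability measure on $B\times K$ with first marginal $\nu$ and $\int u\,d\rho(w,u)=a$, then*

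$$\int\langle w,a-u\rangle\,d\rho\ \ge\ \Phi:=\int\langle w,a-U(w)\rangle\,d\nu,$$

*and equality holds only if $u=U(w)$ for $\rho$-almost all $(w,u)$.*

PROOF: Let $F$ be the face of $K$ having $a$ in its relative interior, and let $\sigma(z):=\max_{u\in F}\langle z,u-a\rangle$. This function is constant in directions orthogonal to $F-a$, and grows at least linearly on the span of $F-a$. Hence $\int\sigma(w+b)\,d\nu(w)$ attains its minimum at some $b\in\mathbb R^m$.

For almost every $w$ the function $\sigma$ is differentiable at $w+b$. Then $U(w):=a+\nabla\sigma(w+b)$ is the unique maximizer of $\langle w+b,\cdot\rangle$ on $F$. It is extreme in $F$, and therefore in $K$. For the remaining $w$, let $U(w)$ be a fixed extreme point of $F$. As $\sigma$ is Lipschitz we may differentiate under the integral sign, and the minimality of $b$ gives $\int U\,d\nu=a$.

Now consider $\rho$. The mean $a$ of its second marginal lies in the relative interior of the convex hull of that marginal's support. Otherwise a proper supporting hyperplane at $a$ would carry the whole marginal. By [17, Th. 18.1], the support is therefore contained in $F$. Since $u$ and $U(w)$ have the same mean,

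$$\int\langle w,a-u\rangle\,d\rho-\Phi=\int\langle w+b,U(w)-u\rangle\,d\rho.$$

Almost everywhere, the last integrand is nonnegative and vanishes only when $u=U(w)$. ■

Write $U(w)=\sum_iU_i(w)$ with $U_i(w)\in K_i$, and define

$$\bar u_i:=\int U_i\,d\nu,\qquad D(w):=a-U(w).$$

When $m=1$, the points $\bar u_i$ divide all the intervals $K_i$ in the same ratio. When $a$ is the Steiner point of $K$, they are the Steiner points of the $K_i$. The map $D$ has mean zero and its values are supergradients of $g$ at $\bar p$, so

$$g(p)\le\bar g+\langle p-\bar p,D(w)\rangle\qquad(p\in\mathbb R^m,\ w\in B). \tag{2.2}$$

We say that a sequence $\hat x^k$ in $C$ *settles* if its distance from the solution set tends to zero and $A_i\hat x_i^k\to\bar u_i$ for every $i$. In that case every cluster point of $\hat x_i^k$ minimizes $f_i$ subject to $A_ix_i=\bar u_i$. Hence $\hat x_i^k$ converges whenever this single-block problem has only one solution, as it does if $A_i$ is injective.

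**THEOREM 2.2.** *Assume (H1) and (H2). Let $\pi_k$ be probability measures on $B\times C$ such that*

(i) *the first marginals of $\pi_k$ converge weakly to $\nu$;*

(ii) $\int\Delta(x)\,d\pi_k\to0$;

(iii) $\int d(x)\,d\pi_k\to0$;

(iv) $\limsup_k\int\langle w,d(x)\rangle\,d\pi_k\le\Phi$.

*Then the sequence $\hat x^k:=\int x\,d\pi_k(w,x)$ settles.*

PROOF: Since $B\times C$ is compact, it suffices to consider a subsequence along which $\pi_k$ converges weakly to some $\pi$. Lower semicontinuity and (ii) give $\int\Delta\,d\pi=0$, so $x\in X(\bar p)$ almost surely under $\pi$. By (iii) the point $\int x\,d\pi$ is feasible, and thus it solves (1.1).

The law of $(w,Ax)$ satisfies the hypotheses of Proposition 2.1, and (iv) forces equality there. Hence $Ax=U(w)$ almost surely. As $U(w)$ is extreme and $A_ix_i\in K_i$, we have $A_ix_i=U_i(w)$ almost surely. Integration gives $A_i\int x_i\,d\pi=\bar u_i$. ■

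The hypotheses of this theorem involve only total cost and total resource use, whereas its conclusion concerns every block.

## 3. Two methods whose allocations converge.

The first method is the dual subgradient method with a perturbation of the announced price. The perturbation vanishes more slowly than the step length. Fix $\gamma\in(0,\tfrac12)$ and $p_1\in\mathbb R^m$. At round $t$, draw $w_t$ from $\nu$ independently of the past, and let

$$x^t\in X\big(p_t+t^{\gamma-1/2}w_t\big),\qquad p_{t+1}=p_t+t^{-1/2}d(x^t),\qquad \hat x^T=\frac1T\sum_{t=1}^Tx^t. \tag{3.1}$$

Ties among responses may be broken in any measurable way.

**THEOREM 3.1.** *Under (H1) and (H2), the sequence $\hat x^T$ in (3.1) settles almost surely. Moreover, almost surely,*

$$\|A\hat x^T-a\|=O(T^{(\gamma-1)/2}),\qquad |f(\hat x^T)-\bar g|=O(T^{\gamma-1/2}).$$

PROOF: Write $\alpha_t=t^{-1/2}$, $r_t=t^{\gamma-1/2}$ and $\omega_t=\alpha_tr_t$. Then $\Omega_T:=\sum_{t\le T}\omega_t$ is asymptotic to $T^\gamma/\gamma$. Put $y_t=p_t-\bar p$, $d_t=d(x^t)$ and $D_t=D(w_t)$. By (2.1),

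$$g(p_t+r_tw_t)=\bar g+\Delta(x^t)+\langle y_t+r_tw_t,d_t\rangle,$$

so (2.2) gives $\Delta(x^t)+\langle y_t+r_tw_t,d_t-D_t\rangle\le0$. Multiply by $\alpha_t$, use $y_{t+1}=y_t+\alpha_td_t$, and sum over $t\le T$ to obtain

$$\tfrac12\|y_{T+1}\|^2+\sum\alpha_t\Delta(x^t)+\sum\omega_t\langle w_t,d_t-D_t\rangle\le\tfrac12\|y_1\|^2+\tfrac12L^2(1+\log T)+M_T. \tag{3.2}$$

Here $M_T:=\sum_{t\le T}\alpha_t\langle y_t,D_t\rangle$ is a martingale with mean zero.

The third term on the left of (3.2) has absolute value at most $2L\Omega_T$. Taking expectations, we find that $E\|y_t\|^2=O(t^\gamma)$. The martingale differences $t^{-\gamma}\alpha_t\langle y_t,D_t\rangle$ therefore have variances $O(t^{-1-\gamma})$, and their series converges almost surely. Kronecker's lemma gives $M_T=o(T^\gamma)$. Hence, almost surely,

$$\|y_T\|^2=O(T^\gamma),\qquad\sum\alpha_t\Delta(x^t)=O(T^\gamma),\qquad\sum\omega_t\langle w_t,d_t-D_t\rangle\le o(T^\gamma). \tag{3.3}$$

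Let $\pi_T$ give mass $\omega_t/\Omega_T$ to $(w_t,x^t)$. We check the conditions of Theorem 2.2. Since $\sum\omega_t^2/\Omega_t^2<\infty$, the same martingale argument shows that

$$\Omega_T^{-1}\sum\omega_t\varphi(w_t)\to\int\varphi\,d\nu$$

almost surely, for each bounded Borel function $\varphi$. A countable dense family of continuous $\varphi$ gives (i). The choice $\varphi(w)=\langle w,D(w)\rangle$, together with (3.3), gives (iv).

For every fixed $t_0$ we have $\sum_{t_0\le t\le T}\omega_t\Delta(x^t)\le r_{t_0}\sum_{t\le T}\alpha_t\Delta(x^t)$. As $r_{t_0}$ can be made arbitrarily small, (ii) follows from (3.3). For (iii), summation by parts gives

$$\Big\|\sum\omega_td_t\Big\|=\Big\|\sum r_t(y_{t+1}-y_t)\Big\|\le2\max_{t\le T+1}\|y_t\|=o(\Omega_T).$$

Theorem 2.2 now shows that

$$\sum_{t\le T}t^{\gamma-1}(A_ix_i^t-\bar u_i)=o(T^\gamma). \tag{3.4}$$

It remains to remove the weights. For any vectors $b_t$ and any $\kappa>0$, summation by parts yields

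$$\Big\|\sum_{t\le T}b_t\Big\|\le2T^\kappa\max_{S\le T}\Big\|\sum_{t\le S}t^{-\kappa}b_t\Big\|.$$

With $\kappa=1-\gamma$, this and (3.4) give $A_i\hat x_i^T\to\bar u_i$. With $\kappa=\frac12$ and $b_t=d_t$, we get $d(\hat x^T)=O(T^{(\gamma-1)/2})$ from (3.3). Convexity and (3.3) give

$$\Delta(\hat x^T)\le T^{-1/2}\sum\alpha_t\Delta(x^t)=O(T^{\gamma-1/2}).$$

Thus every cluster point of $\hat x^T$ is a solution, and the cost estimate follows from (2.1). ■

We next show that convergence of the allocations is compatible with the best order of speed available in fixed dimension. Merely to maximize a Lipschitz concave function of $m$ variables to a small accuracy $\epsilon$ requires, in the worst case, on the order of $m\log(1/\epsilon)$ evaluations [15]. We count price rounds only, and not the coordinator's arithmetic.

We use the classical centroid method (see [15]) for a concave function $\varphi$ on a convex body $P$. At the centroid $q_j$ of the current body it obtains a *cut*, that is, an affine function $\ell_j\ge\varphi$ with $\ell_j(q_j)=\varphi(q_j)$. It then discards the points where $\ell_j<\ell_j(q_j)$. If $\ell_j$ is constant, it stops.

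By Grünbaum's theorem [8], a half-space bounded by a hyperplane through the centroid of a convex body contains more than a third of its volume. Suppose that $J$ steps are allowed, and that $S\subset P$ is a convex body with $\theta^m\operatorname{vol}S>(2/3)^J\operatorname{vol}P$, where $0<\theta<1$. Then

$$\max_j\varphi(q_j)\ge(1-\theta)\min_j\ell_j(p)+\theta\min_S\varphi\qquad(p\in P). \tag{3.5}$$

Indeed, either some cut is constant or, by comparison of volumes, some point of $(1-\theta)p+\theta S$ has been discarded. In both cases $\ell_j(q_j)\ge\ell_j((1-\theta)p+\theta s)$ for some $j$ and some $s\in S$, and (3.5) follows.

Fix a sequence $w_1,w_2,\dots$ in $B$ whose empirical distributions converge to $\nu$. Let $\nu_k$ be the empirical distribution of $\pm w_1,\dots,\pm w_k$. Stage $k$ of the method uses

$$r=2^{-2^k},\qquad R=2^k,\qquad g_k(p):=\int g(p+rw)\,d\nu_k(w).$$

Note that $g-Lr\le g_k\le g$. Any finitely supported probability measure $\pi$ on $B\times\operatorname{dom}f$ with first marginal $\nu_k$ defines an affine majorant of $g_k$, namely

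$$\ell_\pi(p):=\int\big[f(x)+\langle p+rw,d(x)\rangle\big]\,d\pi. \tag{3.6}$$

A cut for $g_k$ has this form and costs $2k$ rounds. A cut for $g$ costs one round, and also has this form: take for $\pi$ the product of $\nu_k$ with the unit mass at the response. The stage is arranged so that few of the expensive cuts are needed.

(1) Apply the centroid method to $g$ on $RB$ until its best point $\hat p$ satisfies $g(\hat p)\ge\max_{RB}\min_j\ell_j-r$.

(2) Put $\tau:=g_k(\hat p)-r$. Start with $P=RB$ and an empty list, and repeat the following until the list has $m+1$ points. Let $q$ be the centroid of $P$. Announce a price $y$ in $(mq+P)/(m+1)$ that is farthest from the affine hull of the list, taking $y=q$ if the list is empty. If $g(y)\ge\tau$, append $y$ to the list. Otherwise replace $P$ by $P\cap\{\ell\ge\tau\}$, where $\ell$ is the cut for $g$ at $y$.

(3) Apply the centroid method to $g_k$ on the resulting body $P$, for the least number $J$ of steps with $(2/3)^J<(6m^2(k+1))^{-m}$.

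(4) Among convex combinations of all cuts of this stage, choose one whose maximum over $RB$ is least. It equals $\ell_{\pi_k}$, where $\pi_k$ is the corresponding mixture of measures. Output $\hat p$ and $\hat x^k:=\int x\,d\pi_k$.

This is a deterministic aggregate price method. It needs neither $L$ nor a bound on $\bar p$.

**THEOREM 3.2.** *Under (H1) and (H2), the outputs $\hat x^k$ settle. There is an absolute constant $C_0$ such that, for every $\epsilon$ below a threshold depending only on $m$, $L$ and $\|\bar p\|$, an output satisfying (1.3) with $\delta=\epsilon$ is produced within $C_0m\log(1/\epsilon)$ rounds. All later outputs satisfy the same test.*

PROOF: Put $\theta_0=r/(4LR)$. The variation of $g$ on $RB$ is at most $2LR$. Thus (3.5), with $S=P=RB$ and $\theta=\theta_0$, shows that step (1) ends after $O(m\log(1/\theta_0))$ rounds.

For step (2), let $S:=\{p\in RB\mid g(p)\ge\tau\}$. This set always lies in $P$, and it contains $(1-\theta_0)\hat p+\theta_0RB$. Each announced price has the form $y=(mq+z)/(m+1)$ with $z\in P$. It is the centroid of the subset $(mP+z)/(m+1)$ of $P$, whose volume exceeds $\frac13\operatorname{vol}P$. Each replacement of $P$ therefore removes at least a ninth of its volume. Hence there are $O(m\log(1/\theta_0))$ replacements.

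Let $y_0,\dots,y_m$ be the final list, and let $\eta_j>0$ be the distance from $y_j$ to the affine hull of its predecessors. Consider the moment at which $y_j$ was chosen. Every point of $P$ could be written as $(m+1)y-mq$, with both $y$ and $q$ within $\eta_j$ of that hull. Every point of the final $P$ is thus within $(2m+1)\eta_j$ of the hull. Using the orthonormal basis obtained from the $y_j-y_0$ by the Gram–Schmidt process, we find that

$$\operatorname{vol}P\le(4m+2)^m\prod_j\eta_j\le(6m^2)^m\operatorname{vol}S, \tag{3.7}$$

since $S$ contains a simplex of volume $\prod_j\eta_j/m!$.

Let $\mu:=\max_{RB}g_k$, and let $\Lambda$ be the minimum of all cuts of the stage. We have $\tau<\mu\le g(\hat p)+r$. On $RB\setminus P$, step (2) ensures that $\Lambda<\tau$. On $S$ we have

$$g_k\ge\tau-Lr\ge g(\hat p)-2Lr-r\ge\mu-4Lr.$$

By (3.7) we may apply (3.5) to step (3) with $\theta=1/(k+1)$. It gives $\Lambda\le\mu+4Lr/k$ on $P$, and hence on all of $RB$. By the minimax theorem, the combination chosen in step (4) obeys the same bound. In view of (3.6), this says that

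$$\int f\,d\pi_k+R\|d(\hat x^k)\|+r\int\langle w,d(x)\rangle\,d\pi_k\le\mu+4Lr/k. \tag{3.8}$$

Suppose from now on that $R\ge\|\bar p\|+1$. We use three upper bounds for $\mu$.

First, $\mu\le g(\hat p)+r$. With (3.8) and $\|\hat p\|\le R$, this gives the second inequality of (1.3) with tolerance $6Lr$.

Second, $\mu\le\bar g$. With (3.8) and (2.1), this gives

$$\int\Delta\,d\pi_k+\|d(\hat x^k)\|\le5Lr.$$

This yields the first inequality of (1.3), as well as conditions (ii) and (iii) of Theorem 2.2.

Third, integrating (2.2) at the price $p+rw$ gives $\int g(p+rw)\,d\nu\le\bar g+r\Phi$ for all $p$. Let $\kappa_k$ be the supremum of $\int\varphi\,d(\nu_k-\nu)$ over 1-Lipschitz functions $\varphi$ on $B$. Weak convergence and the Arzelà–Ascoli theorem imply that $\kappa_k\to0$, and we have $\mu\le\bar g+r\Phi+Lr\kappa_k$. The first two terms of (3.8) sum to at least $\bar g$, so

$$\int\langle w,d(x)\rangle\,d\pi_k\le\Phi+L\kappa_k+4L/k.$$

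This gives (iv). As (i) holds by construction, the outputs settle.

Finally, the first $k$ stages use

$$O\big(m2^k+mk\log L+mk^2\log(m(k+1))\big)$$

rounds, with an absolute constant. For small $\epsilon$, the least $k$ with $6L\,2^{-2^k}\le\epsilon$ satisfies $\|\bar p\|+1\le2^k\le2\log_2(6L/\epsilon)$, and the first term dominates. ■

The rates in these theorems concern cost and feasibility. We claim no rate for the distance to the limit.

If a number $R\ge\|\bar p\|+1$ is known, it may be used at every stage. In Theorem 3.2 one can then replace (H1) by the assumption that each $X(p)$ is nonempty and bounded. Indeed, the responses to prices in $(R+1)B$ then form a bounded set [17, Ths. 23.4, 24.7]. Restricting each $f_i$ to a sufficiently large ball changes neither these responses nor the solution set.

## 4. Obstacles to convergence.

We now give the coordinator much more power. A *tariff method* knows $a$ and the $A_i$. At each round it chooses a differentiable convex function $\Theta$ on $(\mathbb R^m)^n$. Its *answer* consists of a minimizer $x$ of

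$$f(x)+\Theta(A_1x_1,\dots,A_nx_n)$$

and all the numbers $f_i(x_i)$. After round $t$ it outputs an arbitrary point $\hat x^t$. Its choices may depend measurably on earlier answers and on a random seed. Common prices, individual prices and augmented Lagrangian subproblems are all included.

Call such a method *consistent* if its outputs converge in probability to the solution whenever (H1) holds, $a\in\operatorname{ri}A(\operatorname{dom}f)$, and the solution is unique.

Our counterexamples share one idea: once a method has nearly found the solution, we move the solution by changing the problem in a region the method has not visited. To state this precisely, fix a tariff method, a vector $c$, and a coordinate $s$ of $x$. Suppose that each sequence $1>\sigma_1>\sigma_2>\cdots$ tending to zero determines problems $\mathcal P_1,\mathcal P_2,\dots,\mathcal P_\infty$, with $\mathcal P_j$ depending only on $\sigma_1,\dots,\sigma_{j-1}$. The problems may also depend on a random parameter $\xi$, independent of the seed. Let $b_j$ be $0$ for even $j$ and $1$ for odd $j$.

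**PROPOSITION 4.1.** *Suppose that for every such sequence and every finite $j$:*

(i) *on $\mathcal P_j$, $\langle c,\hat x^t\rangle\to b_j$ in probability;*

(ii) *almost surely, no answer received on $\mathcal P_j$ has $s=0$;*

(iii) *if a tariff used on $\mathcal P_j$ has an answer with $|s|>\sigma_j$, then it has the same answer on $\mathcal P_\infty$.*

*Then the $\sigma_j$ and a value of $\xi$ can be chosen so that, on $\mathcal P_\infty$, both $0$ and $1$ are almost surely cluster points of $\langle c,\hat x^t\rangle$.*

PROOF: Given $\sigma_1,\dots,\sigma_{j-1}$, use (i) to choose $t_j\ge j$ such that, on $\mathcal P_j$, the event $|\langle c,\hat x^{t_j}\rangle-b_j|>1/j$ has probability less than $2^{-j}$. Then use (ii) to choose a positive $\sigma_j<\sigma_{j-1}/2$, where $\sigma_0=1$, such that with probability exceeding $1-2^{-j}$ the first $t_j$ answers all have $|s|>\sigma_j$.

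Run the method on all the problems with the same seed and the same $\xi$. By (iii), the runs on $\mathcal P_j$ and $\mathcal P_\infty$ agree through round $t_j$, except with probability at most $2^{-j}$. By the Borel–Cantelli lemma, the run on $\mathcal P_\infty$ almost surely has $|\langle c,\hat x^{t_j}\rangle-b_j|\le1/j$ for all large $j$. Fubini's theorem allows us to fix $\xi$. ■

**THEOREM 4.2.** *Fix $A_1,\dots,A_n$ with $A_1\ne0$, and let $c=(c_1,\dots,c_n)$ have $c_1\notin\operatorname{im}A_1^*$. For every consistent tariff method there is a problem with these matrices, satisfying (H1) and (H2) and having a feasible point in $\operatorname{int}\operatorname{dom}f$, on which $\langle c,\hat x^t\rangle$ almost surely has both $0$ and $1$ as cluster points. Almost surely, every subproblem posed by the method has a unique solution.*

PROOF: We first construct a function of one variable whose slope at zero is hidden. Choose a $C^\infty$ function $\chi$ supported in $[-1,1]$, with $\chi(0)=0$, $0<\chi'(0)\le1$ and $|\chi''|\le1$. For a sequence $\xi$ of independent fair bits, put

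$$v(s):=s^2+\sum_{l\ge1}\xi_l\,8^{-l}\chi(2^ls).$$

Then $v(0)=0$ and $1\le v''\le3$. The number $v'(0)=\chi'(0)\sum\xi_l4^{-l}$ lies in $[0,1]$ and determines $\xi$. On the set $|s|>2^{-l}$, however, $v$ depends only on the first $l$ bits.

Next we attach a second variable with a prescribed optimal value, in the spirit of the inverse maximum theorem of [10]. Let $Y$ be a continuous map from $[-1,1]\setminus\{0\}$ to $[0,1]$, and let $\Gamma$ be the closure of its graph. Let $H$ be the convex hull of the function

$$v(s)+\operatorname{dist}((s,y),\Gamma)\qquad\text{on }[-1,1]\times[0,1].$$

The function $H$ is closed, proper and convex [17, Cor. 17.2.1]. By compactness, each of its values on the rectangle is attained by a finite convex combination. Strict convexity of $v$ now gives

$$H(s,y)\ge v(s),\quad\text{with equality if and only if } y\in\operatorname{conv}\{y'\mid(s,y')\in\Gamma\}. \tag{4.1}$$

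In particular, for $s\ne0$ equality means that $y=Y(s)$.

Choose $e_y\in\ker A_1$ with $\langle c_1,e_y\rangle=1$, and $e_s$ with $A_1e_s\ne0$. Complete these vectors to a basis of $\mathbb R^{n_1}$, with coordinates $(s,y,z_1)$. Put $z_i=x_i$ for $i>1$, and take $a=0$. There is a constant $\kappa\ge0$ such that $Ax=0$ implies $|s|\le\kappa\sum\|z_i\|$. Let $N(z_i):=\kappa\|z_i\|+\|z_i\|^2$ on the unit ball and $+\infty$ elsewhere, and set

$$f_1:=H(s,y)+N(z_1),\qquad f_i:=N(z_i)\quad(i>1).$$

The point $s=0$, $y=\frac12$, $z=0$ is feasible and interior to $\operatorname{dom}f$, so (H2) holds as well as (H1). For feasible $x$,

$$f(x)\ge v(s)+|s|+\sum\|z_i\|^2\ge\tfrac12s^2+\sum\|z_i\|^2.$$

Thus the solutions are the points with $s=0$, $z=0$ and $H(0,y)=0$. At such a point $\langle c,x\rangle=y$.

A tariff does not depend on $y$. Regarding it as a function $\tilde\Theta(s,z)$, we see from (4.1) that the answer is obtained by minimizing the strictly convex function

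$$v(s)+\sum N(z_i)+\tilde\Theta(s,z)\qquad(|s|\le1). \tag{4.2}$$

If the minimizer has $s\ne0$, the answer is unique, with $y=Y(s)$ and $H(s,y)=v(s)$. If it has $s=0$, then $z$ is determined by the tariff alone. So is $v'(0)$, because it equals $-\partial_s\tilde\Theta(0,z)$.

Fix $Y$ and the seed, and call $\xi$ exceptional if some answer has $s=0$. Label such a $\xi$ by the first round $t$ at which this happens, an integer $l$ such that all earlier answers have $|s|>2^{-l}$, and its first $l$ bits.

Two sequences with the same label give the same first $t-1$ answers. This follows by induction, because their functions (4.2) agree near each of these minimizers. They therefore lead to the same tariff at round $t$, hence have the same $v'(0)$, and hence coincide. So only countably many $\xi$ are exceptional, and almost surely no answer has $s=0$.

Now let $Y_1\equiv1$. Let $Y_{j+1}$ agree with $Y_j$ for $|s|\ge\sigma_j$, take the value $b_{j+1}$ at zero, and be affine on $[-\sigma_j,0]$ and on $[0,\sigma_j]$. The limit $Y_\infty$ is defined and continuous for $s\ne0$. Let $\mathcal P_j$ be the problem built from $Y_j$.

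For finite $j$ this problem has a unique solution, with $y=b_j$, so consistency gives condition (i) of Proposition 4.1. We have just proved (ii). Condition (iii) holds because $Y_\infty=Y_j$ for $|s|\ge\sigma_j$. The proposition now applies. In its last step we may choose $\xi$ so that, in addition, almost surely no answer on $\mathcal P_\infty$ has $s=0$. All answers are then unique. ■

The perturbations of Section 3 are also essential. Call a method a *span method* if it uses common prices only, starts at price zero, and keeps each price in the linear span of the vectors $d(x^j)$ already observed.

**COROLLARY 4.3.** *Let $m=n=2$ and $A_1=A_2=I$. For every consistent span method there is a problem satisfying (H1) and $a\in\operatorname{int}A(\operatorname{dom}f)$ on which, almost surely, all responses are unique and the allocations do not converge.*

PROOF: With $H$ as above, take $f_1(s,y)=H(s,y)$, $f_2(s,y)=H(s,-y)$ and $a=0$. A feasible point costs $H(s,y)+H(-s,y)$. By (4.1), the problem built from $Y_j$ thus has a unique solution, whose first block is $(0,b_j)$.

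At a price $(\tau,0)$ both blocks choose the same $s$, which vanishes only if $\tau=v'(0)$. If $s\ne0$, the responses are $(s,Y(s))$ and $(s,-Y(s))$, so $d(x)=(-2s,0)$. The prices therefore stay on the first axis as long as no answer has $s=0$. The counting argument and the verification of Proposition 4.1 in the preceding proof now apply unchanged, with $\langle c,x\rangle$ the second coordinate of the first block. ■

The bundle algorithm [12] used in BBD moves along combinations of observed supergradients. Started at zero and run with tolerances tending to zero, BBD is thus a span method, and for these matrices it is consistent by [16, Th. 4.1]. Corollary 4.3 shows that Robinson's conclusion cannot be strengthened to convergence of the computed solutions, even with identity coupling matrices and no ties. The same holds for the ordinary subgradient method started at zero, under any consistent averaging rule.

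Finally, we show that (H2) cannot be omitted.

**PROPOSITION 4.4.** *There are injective $A_1,A_2$, with $m=2$, for which no tariff method converges almost surely to a solution on every feasible problem satisfying (H1).*

PROOF: Let $x_1=(s,y)\in[0,1]^2$ and $x_2\in[0,1]$, with constraints $s=0$ and $y-x_2=0$. Let $f_2=0$ on its domain, and resolve ties in $x_2$ by taking the least value. Put $\psi_l(y):=4^{-l}(|y-b_l|-2)$, $M_1:=0$ and $M_{l+1}:=1/\sigma_l$. For $j$ finite or infinite, define $\mathcal P_j$ by

$$f_1(s,y):=-\sqrt{s(2-y^2)}+\sup_{l\le j}\{\psi_l(y)-M_ls\}.$$

These functions are closed and convex, and they are strictly convex where $s>0$.

Suppose a method converged as stated, and let $j$ be finite. Since the $\psi_l$ increase with $l$, we have $f_1(0,\cdot)=\psi_j$. The solution is thus unique, with $y=b_j$, which gives condition (i) of Proposition 4.1 for $\langle c,x\rangle=y$.

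The derivative of $f_1$ in $s$ is $-\infty$ at $s=0$, so every answer has $s>0$. This gives (ii). The objective of $\mathcal P_\infty$ is at least that of $\mathcal P_j$, and the two agree for $s\ge\sigma_j$. This gives (iii). Hence the method does not converge on $\mathcal P_\infty$, a contradiction. ■

## 5. Application: conditions for convergence to a single solution.

We can now answer the question posed in Section 1. The answer depends only on the coupling matrices, and it is the same for aggregate price methods as for tariff methods.

**THEOREM 5.1.** *Let $A_1,\dots,A_n$ be nonzero, and consider all problems (1.1) with these matrices that satisfy (H1) and (H2). For $c=(c_1,\dots,c_n)$, the following are equivalent:*

(i) *$c_i\in\operatorname{im}A_i^*$ for every $i$.*

(ii) *There is a deterministic aggregate price method such that, on every one of these problems, the outputs $\hat x$ approach the solution set and $\langle c,\hat x\rangle$ converges.*

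(iii) *There is a randomized tariff method that has these two properties almost surely on every one of these problems.*

*In particular, a method of either kind that converges to a single solution on all these problems exists if and only if every $A_i$ is injective. In that case the methods of Theorems 3.1 and 3.2 both do so, the first almost surely, and they have the same limit.*

PROOF: Under (i), $\langle c,x\rangle$ is a linear function of the allocations, so Theorem 3.2 gives (ii). An aggregate price method is a tariff method, so (ii) implies (iii). A method as in (iii) is consistent. If (i) failed, Theorem 4.2, after a renumbering of the blocks, would contradict (iii).

Condition (i) holds for every $c$ exactly when every $A_i$ is injective, so injectivity is necessary for convergence to a single solution. When it holds, any sequence that settles converges to the solution $\bar x$ determined by $A_i\bar x_i=\bar u_i$. Theorems 3.1 and 3.2 complete the proof. ■
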